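# Mixing Times for Cladogram Chains with an Arbitrary Rule for Choosing Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Markov chain on $n$-leaf cladograms whose step removes a random set of leaves and re-attaches them, one by one, to uniformly chosen edges. Successive sets are i.i.d. and independent of the tree, with an arbitrary distribution. Aldous's chain is the case of one uniform leaf. Provided at most three leaves never move, we show that the mixing and relaxation times are within absolute constant factors of a number $R$, given by a quadratic minimization in $n-3$ variables. Suppose also that the least number of leaves kept in a step tends to infinity, and that the largest mean time between moves of a leaf is $o(R)$. Then the relaxation time is asymptotic to $R/21$, and on the time scale $R$ the total variation distance converges to a curve which does not depend on the distribution of the sets. When exactly one leaf moves at each step, $O(R)$ steps suffice even in the uniform norm.

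*AMS subject classification:* 05C05, 60C05, 60J10.

*Key words and phrases.* Block dynamics, cladogram, duality, limit profile, mixing time, spectral gap.

## 1 Introduction

A *cladogram* on a finite set $A$ is an unrooted tree whose leaves are labeled by the elements of $A$ and whose other vertices are unlabeled and of degree 3. Markov chains on cladograms underlie Monte Carlo methods for reconstructing phylogenies. Aldous [2] studied the chain which moves one uniformly chosen leaf to a uniformly chosen edge, and placed its relaxation and mixing times between orders $n^2$ and $n^3$. Schweinsberg [12] showed that the relaxation time has order $n^2$. Féray and Teyssier [7] recently refined Aldous's coupling to bound the mixing time by $4n^2$, leaving open whether the distance to stationarity converges on that time scale. For the chain with labels erased, eigenvalues are available from commutation relations [6, 9]. A diffusion limit is constructed in [11].

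That work treats all leaves alike and moves one at a time. A sampler might instead visit some leaves far more often than others, or rebuild a large part of the tree at once. In this paper we find the order of the mixing time for every such rule, and its asymptotic value for a wide class of them. The results are in the spirit of [3, 4], where the spectral gaps of other processes with arbitrary weights are reduced to systems of few particles.

### 1.1 Model and results

Write $[n]=\{1,\dots,n\}$ with $n\ge4$. Let $\mathbf T_n$ be the set of cladograms on $[n]$, and $\pi$ the uniform distribution on it. A *rule* is the distribution of a random set $B\subset[n]$, and $K=[n]\setminus B$ is the *kept set*. A step of the chain $(X_s)$ is:

> draw a fresh copy of $B$; retain only the cladogram spanned by $K$; then re-attach the leaves of $B$ one at a time, each to a uniformly chosen edge of the current tree.

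If $|K|\le3$, the result is a new uniform cladogram. The transition matrix $P$ is symmetric with non-negative eigenvalues (section 2). Let $\lambda$ be its second largest eigenvalue, and put

$$d(s)=\max_{\mathbf t}\|P^s(\mathbf t,\cdot)-\pi\|_{TV},\qquad \tau=\min\{s:d(s)\le1/4\},\qquad \tau^{\rm rel}=\frac1{1-\lambda}.$$

Let $p_i=\Pr(i\in B)$, and number the leaves so that $p_1\le p_2\le\dots\le p_n$. We assume $p_4>0$, since otherwise the cladogram spanned by the first four leaves never changes. For $x\in\mathbb R^n$ define

$$D(x)=E\left[\sum_{i\in B}x_i^2+\frac{\big(\sum_{i\in B}x_i\big)^2}{|K|+2}\right],\tag{1}$$

and define $R$ by

$$1/R=\min\{D(x): x\text{ is a probability vector with }x_1=x_2=x_3=0\}.\tag{2}$$

**Theorem 1** *There is an absolute constant $c>0$ such that, for every $n\ge4$ and every rule with $p_4>0$,*

*(a) $\tau^{\rm rel}\ge cR$;*

*(b) $\tau^{\rm rel}\le\frac53R$;*

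*(c) $\frac13\tau^{\rm rel}\le\tau\le12\,\tau^{\rm rel}$.*

Under two further conditions, the rule affects the large-$n$ behavior of these quantities only through $R$. Let $M$ be the least possible value of $|K|+2$.

**Theorem 2** *There is a continuous, strictly decreasing function $\Delta:(0,\infty)\to(0,1)$ with the following property. Take a rule for each $n$, and suppose that*

$$M\to\infty\quad\text{and}\quad p_1R\to\infty.\tag{3}$$

*Then*

*(a) $\tau^{\rm rel}\sim R/21$;*

*(b) $d(\lfloor uR\rfloor)\to\Delta(u)$ for each $u>0$, and $\tau\sim u_*R$, where $u_*$ is the solution of $\Delta(u_*)=1/4$.*

The function $\Delta$ is defined at (20), and $(\log2)/21\le u_*\le10/21$. Here are two families of examples.

*One leaf at a time.* If $|B|=1$ always, the Cauchy–Schwarz inequality gives

$$R=\frac{n+1}{n+2}\,H,\qquad H:=\sum_{i=4}^n\frac1{p_i},$$

and (3) says that $1/p_1=o(H)$. Aldous's chain has $R\sim n^2$. Selection probabilities proportional to $1,\frac12,\dots,\frac1n$ give $\tau\sim\frac12u_*n^2\log n$.

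*Uniform subsets.* Let $K$ be uniform among sets of a given size $m<n$. By convexity and symmetry, the minimum in (2) is attained at the uniform vector on $\{4,\dots,n\}$. This gives $R\sim n(m+2)/(n-m)$, and (3) says that $m\to\infty$. For instance, rebuilding half the tree at each step gives $\tau\sim u_*n$.

In the first family, which includes Aldous's chain, we can replace total variation by the uniform norm.

**Theorem 3** *Suppose $|B|=1$ always and $p_4>0$. Then for $s\ge38H$,*

$$\max_{\mathbf t,\mathbf t'}\left|\frac{P^s(\mathbf t,\mathbf t')}{\pi(\mathbf t')}-1\right|\le2\exp\left(18-\frac{s}{2H}\right).$$

The proofs have four components.

- A dual system of particles, marking the leaves on which a function depends (section 2.1).
- An inner product in which a step of $k$ particles is an orthogonal projection (section 2.2).
- Symmetric test functions, which turn eigenvalue bounds into bounds on the number of particles (section 3.1).
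- Conditioning on the continuum random tree, which removes the effect of the labels (section 4.2).

## 2 The lower bound

Let $U$ have distribution $\pi$, let $U_A$ be the cladogram spanned by the leaves in $A$, and let $\Pi_A$ be conditional expectation given $U_A$. We regard functions on $\mathbf T_n$ as random variables. Unmarked norms and inner products are those of $L^2(\pi)$, and $|x|$ is the Euclidean norm of a vector $x$. We abbreviate $A\cup\{j\}$ and $A\setminus\{i\}$ to $A+j$ and $A-i$.

Each cladogram on $W+i$ arises in exactly one way by attaching $i$ to one of the $2|W|-3$ edges of a cladogram on $W$. So each $U_A$ is uniform, and a step with kept set $K$ has transition operator $\Pi_K$. Thus $P=E\,\Pi_K$ is an average of orthogonal projections, and

$$1-\lambda=\min_{\phi\ne0,\ E\phi=0}\frac{E\|\phi-\Pi_K\phi\|^2}{\|\phi\|^2}.\tag{4}$$

In section 2.3 we prove that, for an absolute constant $C$,

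$$1-\lambda\le C\,D(\mu)\quad\text{for every probability vector }\mu\text{ with }|\mu|\le1/6.\tag{5}$$

Granting this, let $\mu$ attain the minimum in (2). If $|\mu|\le1/6$, then $1-\lambda\le C/R$. Otherwise $1/R=D(\mu)\ge p_4|\mu|^2\ge p_4/36$. In that case take $\phi$ in (4) to be a function of $U_{[4]}$. This gives $1-\lambda\le\Pr(B\cap[4]\neq\emptyset)\le4p_4\le144/R$, and Theorem 1(a) follows.

### 2.1 A dual process

Write $h^{ij}$ for the function $h$ composed with the interchange of labels $i$ and $j$. The next identity is a labeled form of the counting behind the commutation relation in [6] and the generator calculation in [11]. Exchanging labels is also central to [8].

**Lemma 4** *Let $i\in A\subset W$, with $a=|A|\ge4$ and $w=|W|$. If $h$ is a function of $U_A$, then*

$$\Pi_{W-i}h=\frac{a-5/2}{w-5/2}\,\Pi_{A-i}h+\frac1{w-5/2}\sum_{j\in W\setminus A}h^{ij}.$$

*Proof.* Condition on $U_{W-i}$. For each of the $2a-5$ edges $e$ of $U_{A-i}$, let $h_e$ be the value of $h$ when $i$ is attached to $e$. Let $n_e$ be the number of leaves $j\in W\setminus A$ which branch off from $e$. For these leaves, $h^{ij}=h_e$.

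Exactly $2n_e+1$ of the $2w-5$ edges of $U_{W-i}$ lie along $e$ or in subtrees branching off from $e$. Hence $\Pi_{W-i}h=\sum_e(2n_e+1)h_e/(2w-5)$. Now use $\sum_eh_e=(2a-5)\Pi_{A-i}h$ and $\sum_en_eh_e=\sum_jh^{ij}$. ∎

The coefficients in Lemma 4 sum to 1, so we may use them as transition probabilities. A state of the *dual process* is a pair $(A,h)$, where $h$ is a function of $U_A$. We picture a particle at each site of $A$.

To make a step, draw $K$ and give each particle in $A\setminus K$ a turn, in increasing order. On the turn of the particle at $i$, let $a=|A|$ and $w=|K\cup A|$, computed from the current set $A$.

- With probability $(a-5/2)/(w-5/2)$ there is a *loss*: the state becomes $(A-i,\Pi_{A-i}h)$.
- For each $j\in K\setminus A$, with probability $1/(w-5/2)$ there is a *jump*: the state becomes $(A-i+j,h^{ij})$.

If $|A|$ falls to 3 then $h$ is constant. We then replace $A$ by $\emptyset$ and stop the process. Write $(A_s,h_s)$ for the state after $s$ steps, and $N_s=|A_s|$.

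By Lemma 4 with $W=K\cup A$, each turn preserves the mean of $\Pi_Kh$. At the end of the step, $h$ is a function of $U_K$. So the mean of $h_1$ given $K$ is $\Pi_Kh_0$, and by iteration

$$P^sh_0=E\,h_s,\tag{6}$$

where the expectation is over the dual process only. The law of $(A_s)$ does not depend on $h_0$, and $N_s$ is non-increasing. Also $\|h_s\|\le\|h_0\|$, and if $h_0$ is a probability density with respect to $\pi$, then so is $h_s$.

Suppose $A_0=[n]$, and $h_0=f$ is unchanged by every interchange of labels that can occur. Then $h_s=\Pi_{A_s}f$ by induction on turns, so

$$\langle f,P^sf\rangle=E\|\Pi_{A_s}f\|^2.\tag{7}$$

### 2.2 A chain on $k$-sets

Fix $4\le k\le n$. For $k$-subsets $S,S'$ of $[n]$, let $Q_K(S,S')$ be the probability that a dual step with kept set $K$ takes $S$ to $S'$. Put $Q=EQ_K$. Then $Q^s1(S)$ is the probability of no loss in $s$ steps from $S$. Define

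$$\eta=k-\tfrac52,\qquad\gamma_k=k\eta,\qquad G(r)=\prod_{l=1}^r\frac l{l+\eta}\quad(0\le r\le k).$$

The differences

$$\delta_r:=G(r-1)-G(r)=\eta\,G(r)/r\tag{8}$$

lie in $(0,1)$ and decrease with $r$. We also write $G$ for the matrix $G(S,S')=G(|S\setminus S'|)$.

**Lemma 5** *The matrix $G$ is positive definite. For the inner product $xGy^T$ on row vectors, $x\mapsto xQ_K$ is the orthogonal projection onto the vectors supported on subsets of $K$.*

*Proof.* We have $G(r)=\eta\int_0^1z^r(1-z)^{\eta-1}dz$, and

$$z^{|S\setminus S'|}=\sum_Jz^{k-|J|}(1-z)^{|J|}1_{\{J\subset S\}}1_{\{J\subset S'\}}.$$

Each $J$ contributes a positive semidefinite matrix, and those with $|J|=k$ together contribute a positive multiple of the identity. This proves the first assertion.

The map $Q_K$ fixes the stated subspace and has its range there. It remains to show that $(Q_KG)(S,S')=G(S,S')$ when $S'\subset K$. Consider a turn taken from $S$, and put $r=|S\setminus S'|\ge1$. Of the $w-k$ available sites, $r$ belong to $S'$. By (8),

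$$\frac{rG(r-1)+(w-k-r)G(r)}{w-5/2}=G(r).$$

So every turn preserves the mean of $G(\cdot,S')$, taken to be zero after a loss. ∎

In particular $Q_KG$ is symmetric, and the eigenvalues of $Q$ lie in $[0,1]$. The largest, $\rho_k$, satisfies

$$1-\rho_k=\min_{x\neq0}\frac{x(I-Q)Gx^T}{xGx^T}.\tag{9}$$

By the Perron–Frobenius theorem, $\rho_k$ has a left eigenvector which is a probability vector.

Call a function $g$ on $\mathbf T_k$ *pure of degree $k$* if it is invariant under relabeling, $\|g\|=1$, and $\Pi_{[k-1]}g=0$. Write $g_S=g(U_S)$. In the dual process started from $(S,g_S)$, a loss produces the zero function and a jump produces some $g_{S'}$. Hence $\Pi_Kg_S=\sum_{S'}Q_K(S,S')g_{S'}$. Taking $K=S'$ and using Lemma 5 identifies the inner products, and we obtain

$$Pg_S=\sum_{S'}Q(S,S')g_{S'},\qquad\langle g_S,g_{S'}\rangle=G(S,S').\tag{10}$$

So $\rho_k$ is the largest eigenvalue of $P$ on the span of the $g_S$, and these functions have mean zero.

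There is a pure function of degree 6. Indeed, six-leaf cladograms have two unlabeled shapes, so let $g$ be the standardized indicator of one of them. Five-leaf cladograms have only one shape, so the invariant function $\Pi_{[5]}g$ is constant, and therefore zero. Thus for $n\ge6$,

$$\rho_6\le\lambda.\tag{11}$$

### 2.3 Comparison with $D$

In this section, constants depend only on $k$.

**Lemma 6** *(a) Let $x$ be a probability vector on $k$-sets, and put $\mu_i=k^{-1}\sum_{S\ni i}x_S$. Then*

$$x(I-Q)Gx^T\ge(\gamma_kG(k)-C/M)\,D(\mu).$$

*(b) If $\mu$ is any probability vector on $[n]$ with $|\mu|\le1/k$, then*

$$1-\rho_k\le(\gamma_k+C|\mu|^2+C/M)\,D(\mu).$$

*Proof.* Fix $K,S,S'$, and write

$$m=|K|,\quad b=|S\cap B|,\quad b'=|S'\cap B|,\quad q=|S\cap S'\cap B|,\quad r=k-|S\cap S'\cap K|.$$

Let $\Xi$ be the $(S,S')$ entry of the symmetric matrix $(I-Q_K)G$. If $bb'=0$, then $\Xi=0$ and $q=0$. Otherwise we claim that

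$$\Xi=G(r-q)-G(r)+\left(\delta_r+O\Big(\frac1{m+2}\Big)\right)\frac{bb'}{m+2}.\tag{12}$$

Since $|\Xi|\le1$ and $bb'\geq1$, we may assume $m\ge2k$. A step from $S$ has no loss with probability $1-\eta b/m+O(m^{-2})$. Given no loss, the $b$ particles land on a uniform $b$-subset of $K\setminus S$. The set $K\setminus S$ contains $r-b'$ sites of $S'$. So the number $Z$ of particles landing in $S'$ satisfies

$$\Pr(Z=1)=b(r-b')/m+O(m^{-2}),\qquad\Pr(Z\ge2)=O(m^{-2}).$$

The new set has $r-Z$ elements outside $S'$. Using (8),

$$(Q_KG)(S,S')=G(r)-\frac{\eta G(r)b}{m}+\frac{\delta_rb(r-b')}m+O(m^{-2})=G(r)-\frac{\delta_rbb'}m+O(m^{-2}).$$

Since $G(S,S')=G(r-q)$, this proves (12).

For (a), monotonicity of $\delta_r$ gives $\Xi\ge(\delta_k-C/M)\big(q+bb'/(m+2)\big)$. When summed against $x_Sx_{S'}$, the quantities $q$ and $bb'$ give $k^2\sum_{i\in B}\mu_i^2$ and $k^2(\sum_{i\in B}\mu_i)^2$ respectively. Average over $K$, and note that $k^2\delta_k=\gamma_kG(k)$.

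For (b), let $x_S=k!\prod_{i\in S}\mu_i$, the probability that $k$ independent samples from $\mu$ form the set $S$. The total mass of $x$ is at least $1-k^2|\mu|^2/2\ge1/2$, so

$$xGx^T\ge G(k)(1-k^2|\mu|^2/2)^2.$$

From (12),

$$\Xi\le\delta_kq+q\,(|S\cap S'|-1)+\big(\delta_k+|S\cap S'\cap K|+C/M\big)\frac{bb'}{m+2}.$$

Sum against $x_Sx_{S'}$, counting coincidences among the $2k$ samples. The quantities $q$ and $bb'$ contribute at most the amounts found in (a). The quantity $q(|S\cap S'|-1)$ counts pairs of coincidences involving four different samples, so it contributes at most $k^4|\mu|^2\sum_{i\in B}\mu_i^2$. In the same way, $|S\cap S'\cap K|\,bb'$ contributes at most $k^4|\mu|^2(\sum_{i\in B}\mu_i)^2$. Average over $K$ and apply (9). ∎

The condition $|\mu|\le1/6$ forces $n\ge36$. So Lemma 6(b) with $k=6$, together with (11), proves (5).

## 3 The upper bound

We compare $\tau$ with $\tau^{\rm rel}$ in section 3.1, compare $\tau^{\rm rel}$ with $R$ in section 3.2, and prove Theorem 3 in section 3.3. Unless stated otherwise, the dual process now starts from $A_0=[n]$. Since $P$ is symmetric, (6) with $h_0=1_{\{\mathbf t\}}/\pi(\mathbf t)$ shows that $P^s(\mathbf t,\cdot)$ has density $Eh_s$.

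### 3.1 Counting particles

**Lemma 7** *Suppose there is a pure function of degree $k$, and let $k\le L\le n$. Then*

$$\Pr(N_s\ge L)\le\min\left(\frac1{G(k)},\ 1+\frac{k^2}{L\,G(k)}\right)\rho_k^s.$$

*Proof.* Let $g$ be such a function, and let $\bar g_A$ be the average of $g_S$ over the $k$-subsets of $A$. Put $\sigma_L=\|\bar g_A\|^2$ for $|A|=L$. Two independent uniform $k$-subsets of $A$ intersect with probability at most $k^2/L$, so (10) gives

$$G(k)\le\sigma_L\le\min(1,\ G(k)+k^2/L).$$

Let $f=\bar g_{[n]}$. By symmetry $\langle f,g_S\rangle$ does not depend on $S$, so it equals $\langle f,f\rangle=\sigma_n$. If $A$ contains an $L$-set $A'$, then

$$\|\Pi_Af\|\ge\langle f,\bar g_{A'}\rangle/\|\bar g_{A'}\|=\sigma_n/\sqrt{\sigma_L}.$$

Now (7) gives $\Pr(N_s\ge L)\,\sigma_n^2/\sigma_L\le\langle f,P^sf\rangle\le\rho_k^s\sigma_n$, and the lemma follows. ∎

For $k=6$ we have $1/G(6)=\prod_{l=1}^6(l+\frac72)/l<136$. So for $n\ge6$,

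$$\Pr(N_s\ge6)\le136\,\rho_6^s\le136\,\lambda^s.\tag{13}$$

If $N_s\le5$, the density $h_s$ is bounded by $|\mathbf T_5|=15$. Then $\|P^{s'}h_s-1\|\le\sqrt{14}\,\lambda^{s'}$. Averaging over the dual process gives, for every $n\ge4$,

$$d(s+s')\le136\,\lambda^s+2\lambda^{s'}.\tag{14}$$

Take $s=\lceil7\tau^{\rm rel}\rceil$ and $s'=\lceil3\tau^{\rm rel}\rceil$. The right side is then at most $136e^{-7}+2e^{-3}<1/4$, so $\tau\le10\tau^{\rm rel}+2\le12\tau^{\rm rel}$.

In the other direction, every reversible chain satisfies $d(s)\ge\lambda^s/2$, and hence $\tau\ge(\tau^{\rm rel}-1)\log2$ ([10], Theorem 12.5 and its proof). Since $\tau\ge1$, this implies $\tau^{\rm rel}\le3\tau$. Theorem 1(c) is proved.

### 3.2 Fixing three leaves

Let $F=\{1,2,3\}$, and consider the modified rule with kept set $K'=K\cup F$. Denote its transition matrix by $P'$ and its second eigenvalue by $\lambda'$. By (4), $\lambda\le\lambda'$.

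For $i\ge4$, take the indicator that leaves 1 and $i$ have a common neighbor in $U_{F+i}$. Center and scale it to get $\xi_i$ with mean 0 and variance $5/3$. For $i\notin K'$, Lemma 4 with $A=F+i$ and $W=K'+i$ gives

$$\Pi_{K'}\xi_i=\frac1{|K'|-3/2}\sum_{j\in K'\setminus F}\xi_j.\tag{15}$$

The case $K'=F+j$ shows that $\langle\xi_i,\xi_j\rangle=\frac23+1_{\{i=j\}}$. Then (15) gives

$$\langle\xi_i,(I-\Pi_{K'})\xi_j\rangle=1_{\{i=j\}}+\frac1{|K'|-3/2}\qquad(i,j\notin K').$$

The left side vanishes if $i$ or $j$ lies in $K'$.

By (15), $P'$ acts on the span of the $\xi_i$ through a non-negative matrix. Its largest eigenvalue $\rho'$ on this span therefore has an eigenfunction $\sum x_i\xi_i$, with $x$ a probability vector on $\{4,\dots,n\}$. Since $|K'|-3/2\le|K|+2$,

$$1-\rho'=\frac{E\left[\sum_{i\in B}x_i^2+(\sum_{i\in B}x_i)^2/(|K'|-3/2)\right]}{|x|^2+2/3}\ge\frac35D(x)\ge\frac3{5R}.\tag{16}$$

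It remains to show that $\lambda'\le\rho'$. In the dual process for $P'$, the particles on $F$ never take a turn. So either $A_s=\emptyset$ or $A_s\supset F+i$ for some $i\ge4$, and (7) applies to $f=\sum_{i\ge4}\xi_i$. If $A\supset F+i$, then $\|\Pi_Af\|\ge\langle f,\xi_i\rangle/\|\xi_i\|\ge1$. Hence

$$\Pr(A_s\ne\emptyset)\le\langle f,(P')^sf\rangle\le\|f\|^2(\rho')^s.$$

Now start the dual process from a mean-zero eigenfunction of norm 1 with eigenvalue $\lambda'$. Then $h_s=0$ whenever $A_s=\emptyset$, so (6) gives $(\lambda')^s\le\Pr(A_s\neq\emptyset)$. Letting $s\to\infty$ shows that $\lambda'\le\rho'$. With (16), this proves Theorem 1(b).

### 3.3 One leaf at a time

Suppose $|B|=1$ always, and fix $4\le k\le n$. We use a ratio of factorial powers of the kind familiar from lines of descent in population genetics [13]. For a function $v$ on $k$-sets, and $a=|A|\ge k$, put

$$\Lambda v(A)=\frac1{c_a}\sum_{S\subset A,\ |S|=k}v(S),\qquad c_a=\prod_{l=0}^{k-1}(a-l+\eta).$$

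Put $\Lambda v(A)=0$ if $|A|<k$. We claim that

$$E[\Lambda v(A_1)\mid A_0=A]=\Lambda(Qv)(A).\tag{17}$$

It suffices to check this for a fixed $B=\{i\}$, with $i\in A$ and $a\ge k$, the other cases being immediate. Multiply both sides by $(n-5/2)c_a$ and compare the coefficients of $v(S)$.

- Suppose $S\subset A-i$. On the left, the loss contributes $(a-5/2)c_a/c_{a-1}=a+\eta$ and the jumps contribute $n-a$. On the right, $S$ itself contributes $n-5/2$, and each of the $k$ sets $S-j+i$ with $j\in S$ contributes 1. Both totals are $n+\eta$.
- If $i\notin S$ and $S$ has exactly one element outside $A$, both coefficients are 1.
- All other coefficients vanish.

This proves (17). The quantity $k!\,\Lambda1(A)=\prod_{l<k}(a-l)/(a-l+\eta)$ increases with $a$, equals $G(k)$ at $a=k$, and is at most 1. Also $1/G(k)\le\binom{2k}k\le4^k$. Iterating (17) therefore gives

$$\Pr(N_s\ge k)\le4^k\max_SQ^s1(S).$$

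To bound the right side, put $z=(k-3)/H$. Let $v_i=1$ for $i\le3$ and $v_i=1+z/p_i$ for $i\ge4$, and let $v(S)=\prod_{i\in S}v_i$. Then $1\le v(S)\le e^{k-3}$, and $\sum_{j\notin S}v_j\le n-k+zH=n-3$. Consequently

$$\frac{Qv(S)}{v(S)}\le1-\sum_{i\in S}p_i\Big(1-\frac1{v_i}\Big)=1-\sum_{i\in S,\,i\ge4}\frac1{1/p_i+1/z}\le1-\frac{(k-3)^2}{2H}.$$

The last step is the Cauchy–Schwarz inequality, applied to $k-3$ of the terms. It follows that

$$\Pr(N_s\ge k)\le(4e)^k\exp\big(-(k-3)^2s/(2H)\big).$$

The density $h_s$ equals 1 if $A_s=\emptyset$, and is at most $|\mathbf T_k|\le(2k)^k$ if $N_s=k$. Since $k\log(8ek)\le18(k-3)^2$ for $k\ge4$, we have pointwise

$$|Eh_s-1|\le\sum_{k\ge4}(8ek)^ke^{-(k-3)^2s/(2H)}\le\sum_{j\ge1}e^{-j^2(s/(2H)-18)}.$$

For $s\ge38H$, the last sum is at most twice its first term. This proves Theorem 3.

## 4 Asymptotics

Throughout this section we assume (3), and limits are taken as $n\to\infty$. Note that $R\to\infty$, and that $D(\mu)\ge p_1|\mu|^2$ for every $\mu$.

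### 4.1 The rate of loss

**Lemma 8** *For each fixed $k\ge4$, we have $R(1-\rho_k)\to\gamma_k$. Moreover $Q^s1(S)=(1+o(1))\rho_k^s$, uniformly in $s$ and $S$.*

*Proof.* The minimizer in (2) has squared norm at most $1/(p_1R)\to0$. So Lemma 6(b) gives $\limsup R(1-\rho_k)\le\gamma_k$.

Now let $x$ be a probability vector with $xQ=\rho_kx$, and let $\mu$ be as in Lemma 6(a). Then

$$(\gamma_kG(k)-o(1))D(\mu)\le(1-\rho_k)\,xGx^T\le1-\rho_k=O(1/R).\tag{18}$$

Hence $|\mu|^2\le D(\mu)/p_1\to0$. Since $G(S,S')=G(k)$ for disjoint sets,

$$0\le(Gx^T)(S)-G(k)\le k\sum_{i\in S}\mu_i\to0$$

uniformly in $S$. In particular $xGx^T\to G(k)$. Deleting the first three coordinates of $\mu$ and renormalizing shows that $D(\mu)\ge(1-\mu_1-\mu_2-\mu_3)^2/R$. So the first inequality in (18) gives $\liminf R(1-\rho_k)\ge\gamma_k$.

Finally, $QG$ is symmetric, so $Gx^T$ is a right eigenvector of $Q$ with eigenvalue $\rho_k$. Its entries converge uniformly to $G(k)>0$, and $Q$ is non-negative. This gives the second assertion. ∎

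### 4.2 The continuum random tree

We use the following fact from [1] (see also [2], section 2.1). There is a random tree $\mathcal T$ carrying a probability measure, with this property: if $Y_1,Y_2,\dots$ are conditionally i.i.d. samples from that measure, then for every $n$ the cladogram spanned by $Y_1,\dots,Y_n$ is uniform.

Construct $U$ in this way, and write $\widehat\phi=E[\phi\mid\mathcal T]$. Relabeling leaves does not change $\widehat\phi$. In particular $\widehat\phi=E\phi$ if $\phi$ depends on at most five leaves, because only one shape is then possible.

Conditionally on $\mathcal T$, take the Hoeffding decomposition [5] of $\phi$ as a function of the independent variables $Y_i$. This is an orthogonal sum $\phi=\sum_{J\subset[n]}\phi_J$ with $\phi_\emptyset=\widehat\phi$ and

$$E[\phi\mid\mathcal T,(Y_i)_{i\in K}]=\sum_{J\subset K}\phi_J.$$

The variables in this conditioning determine $U_K$. So $\|\phi-\Pi_K\phi\|^2\ge\sum_{J\not\subset K}\|\phi_J\|^2$. A non-empty $J$ meets $B$ with probability at least $p_1$, and therefore

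$$\langle\phi,(I-P)\phi\rangle\ge p_1\|\phi-\widehat\phi\|^2.\tag{19}$$

We can now prove Theorem 2(a). Let $\mathcal V$ be the linear span of the functions which depend on at most five leaves. By (6) and symmetry of $P$, both $\mathcal V$ and $\mathcal V^\perp$ are invariant under $P$.

By (19), the eigenvalues on the mean-zero part of $\mathcal V$ are at most $1-p_1$. If $\phi\in\mathcal V^\perp$ has norm 1 and eigenvalue $\beta$, start the dual process from $([n],\phi)$. Then (6) and (13) give

$$\beta^s=E\langle\phi,h_s\rangle\le\Pr(N_s\ge6)\le136\rho_6^s$$

for all $s$, so $\beta\le\rho_6$. Together with (11), this shows that $\rho_6\le\lambda\le\max(\rho_6,1-p_1)$. Since $p_1R\to\infty$ and $\gamma_6=21$, Lemma 8 completes the proof.

### 4.3 The limit curve

Call a function on $\mathbf T_k$ *invariant* if relabeling does not change it. Consider the functions obtained by averaging an invariant function on $\mathbf T_{k-1}$ over the $(k-1)$-subsets of $[k]$. An invariant function on $\mathbf T_k$ is orthogonal to all of these exactly when it is a multiple of a pure function.

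By induction on $k$, the average of any $h:\mathbf T_k\to\mathbb R$ over relabelings can therefore be written as

$$Eh+\sum_\alpha b_\alpha\,\bar g^\alpha_{[k]},$$

where the $g^\alpha$ are pure of degrees $k_\alpha\le k$, and the bar has the meaning given in Lemma 7. Fix such an expression for each $h$, and define

$$\Gamma_uh=Eh+\sum_\alpha b_\alpha e^{-\gamma_{k_\alpha}u}\,\widehat{g^\alpha},\qquad\Delta(u)=\sup_{k\ge4}\ \sup_h\ \tfrac12\|\Gamma_uh-1\|_1.\tag{20}$$

The inner supremum is over probability densities $h$ on $\mathbf T_k$. These definitions do not involve the rule.

**Lemma 9** *Suppose $s/R\to u>0$.*

*(a) Fix $h:\mathbf T_k\to\mathbb R$, and let $h'$ be a copy of $h$ on any $k$ leaves. Then $\|P^sh'-\Gamma_uh\|\to0$, uniformly over the choice of leaves.*

*(b) $\lim_{L\to\infty}\limsup_n\Pr(N_s\ge L)=0$.*

*Proof.* (a) Apply (19) to $P^s\phi$, and use $\beta^{2s}(1-\beta)\le1/(2s)$ for $\beta\in[0,1]$. This gives

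$$\|P^s\phi-\widehat{P^s\phi}\|^2\le\|\phi\|^2/(2sp_1).\tag{21}$$

If $g$ is pure of degree $j$, then (10) gives $\widehat{P^sg_S}=Q^s1(S)\,\widehat g$. By (21) and Lemma 8, $P^sg_S\to e^{-\gamma_ju}\widehat g$ in $L^2$, uniformly in $S$. This proves (a) for invariant $h$.

In general, let $\phi$ be $h'$ minus its average over relabelings of its $k$ leaves, so that $\widehat\phi=0$. We must show that $\|P^s\phi\|\to0$. Choose $s_0$ with $s_0p_1\to\infty$ and $s_0/R\to0$. Start the dual process from $\phi$ on its $k$ leaves. By Lemma 8, with probability tending to 1 there is no loss by time $s_0$. In that event $h_{s_0}$ is a relabeling of $\phi$, so $\widehat{h_{s_0}}=0$. Thus (6) gives $\|\widehat{P^{s_0}\phi}\|\to0$. By (21), $\|P^s\phi\|\le\|P^{s_0}\phi\|\to0$. All these bounds are uniform over the choice of leaves.

(b) The dimension of the space of invariant functions on $\mathbf T_k$ is the number of unlabeled shapes, which is unbounded. So there are pure functions of arbitrarily large degree $k$. For such $k$, Lemmas 7 and 8 bound the limit in (b) by $e^{-\gamma_ku}$. Let $k\to\infty$. ∎

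We turn to Theorem 2(b). Write $d[u]=d(\lfloor uR\rfloor)$. Starting the chain from a fixed density $h$ and applying Lemma 9(a), then taking the supremum over $h$, gives

$$\liminf_nd[u]\ge\Delta(u).\tag{22}$$

Next let $u'>u$, and put $s=\lfloor uR\rfloor$ and $s'=\lfloor u'R\rfloor$. Running the dual process for $s'-s$ steps gives

$$d[u']\le\Pr(N_{s'-s}\ge L)+\max_h\tfrac12\|P^sh-1\|_1,$$

where $h$ ranges over densities depending on fewer than $L$ leaves. By convexity we need only consider normalized indicators of single cladograms on those leaves. Up to the choice of leaves, there are finitely many of these. Both parts of Lemma 9 now give

$$\limsup_nd[u']\le\Delta(u)\qquad(u'>u).\tag{23}$$

To close the gap between (22) and (23), fix $u_0\in(0,u)$ and run the dual process for $s_0=\lfloor u_0R\rfloor$ steps. On the event $N_{s_0}<L$ we have $\|h_{s_0}\|^2\le|\mathbf T_L|$. Also $\beta^{s-s_0}-\beta^{s'-s_0}\le(s'-s)/(s-s_0)$ for $\beta\in[0,1]$. Hence

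$$0\le d[u]-d[u']\le\Pr(N_{s_0}\ge L)+|\mathbf T_L|^{1/2}\,\frac{s'-s}{s-s_0}.\tag{24}$$

Let $n\to\infty$, then $u'\downarrow u$, then $L\to\infty$. With (22) and (23), this shows that $d[u]\to\Delta(u)$. Passing to the limit in (24) also shows that $\Delta$ is continuous. By Theorem 2(a), the bound $d(s)\ge\lambda^s/2$ gives $\Delta(u)\ge\frac12e^{-21u}$, and (14) gives $\Delta(u)\to0$ as $u\to\infty$.

It remains to prove strict monotonicity. For every $\mathbf t$, the density $Eh_s$ of $P^s(\mathbf t,\cdot)$ is at least $\Pr(A_s=\emptyset)$. So for all $s,s'$,

$$d(s'+s)\le\Pr(A_s\ne\emptyset)\,d(s').\tag{25}$$

Fix $\varepsilon>0$. By Lemma 9(b), choose $L$ such that $\Pr(N_{\lfloor\varepsilon R\rfloor}<L)\ge1/2$ for large $n$. Now run the dual process for $L$ further periods, each of length $\lfloor\varepsilon R/L\rfloor$. By Lemma 8 and $\gamma_k\ge6$, a period which starts from a non-empty set of fewer than $L$ particles contains a loss with probability at least $1-e^{-6\varepsilon/L}-o(1)$. Therefore $\liminf_n\Pr(A_{\lfloor2\varepsilon R\rfloor}=\emptyset)>0$, and (25) gives $\Delta(u+2\varepsilon)<\Delta(u)$.

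Thus $\Delta(u_*)=1/4$ has a unique solution, and $\tau/R\to u_*$. This completes the proof of Theorem 2. The bounds on $u_*$ stated in section 1.1 follow from $(\tau^{\rm rel}-1)\log2\le\tau\le10\tau^{\rm rel}+2$.

## 5 Remarks

1. The condition $p_1R\to\infty$ cannot be dropped from Theorem 2. Suppose leaves $1,2,3$ never move, and one of the others is chosen uniformly. Then $M\to\infty$ and $R\sim n^2$. Section 3.2 shows that $\lambda=\rho'$, and by symmetry we may take $x$ uniform in (16). This gives $\tau^{\rm rel}\sim\frac23R$. So fixing three leaves increases the relaxation time of Aldous's chain by a factor tending to 14.

2. Theorem 3 does not extend to all rules with $R$ in place of $H$. Let $B$ be $[n]$ or $\emptyset$, each with probability $1/2$. Then $R$ is bounded, but $P^s(\mathbf t,\mathbf t)/\pi(\mathbf t)-1=2^{-s}(|\mathbf T_n|-1)$. Mixing in the uniform norm therefore takes order $n\log n$ steps.

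3. Formula (20) characterizes $\Delta$, but we have not evaluated the supremum in it. We do not know the exact value of $u_*$, or which initial trees are the slowest to mix.
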